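\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\bbC{\mathbb{C}}
\def\bbP{\mathbb{P}}
\def\bbV{\mathbb{V}}
\def\bbH{\mathbb{H}}
\def\sB{\mathscr{B}}
\def\sD{\mathscr{D}}
\def\sL{\mathscr{L}}
\def\sP{\mathscr{P}}
\def\sR{\mathscr{R}}
\def\fA{\mathfrak{A}}
\def\fC{\mathfrak{C}}
\def\cA{\mathcal{A}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\ba{\pmb{a}}
\def\bb{\pmb{b}}
\DeclareMathOperator{\re}{Re}

\title{Rational Minimax Approximations for Matrix-Valued Functions on Arbitrary Compact Sets: Existence, Uniqueness and Global Optimality}
\author{Claude}
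\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Zhang proved that a continuous matrix-valued function has a rational minimax approximant with a common denominator when the underlying set has no isolated points. They also gave a sufficient condition of Ruttan type for global optimality. We treat arbitrary compact sets. We first determine the sets on which every function has a minimax approximant, and show that on all other sets existence still holds for an open dense set of functions. On every sufficiently large finite set, the data without a minimax approximant have real codimension exactly two. Next, under a condition on the degrees that covers the scalar case and the proper and strictly proper types, we prove generic uniqueness, among continuous functions and also among functions analytic in a Jordan domain. For an open dense set of the latter, the continuum problem is equivalent to the problem on the boundary and finitely many interior nodes. Finally, we let Ruttan's weights depend on the denominator. This gives a necessary and sufficient condition for global optimality, for every continuous function on every compact set.
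\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Rational functions whose entries share one denominator are standard surrogates for transfer functions and for the matrices in nonlinear eigenvalue problems \cite{zhgz,zhzz}. Let $\sB\subset\bbC$ be a nonempty compact set, and let $\fC(\sB)$ be the space of continuous $F:\sB\to\bbC^{s\times t}$. Number the entries of a matrix by $i=1,\dots,g$, where $g=st$, and fix integers $n_1,\dots,n_g,d\ge0$. Let $\bbP_n$ denote the complex polynomials of degree at most $n$, and $\sP$ the matrix polynomials with entries $p_i\in\bbP_{n_i}$. The problem introduced in \cite{zhzz} is
\begin{equation}\label{eq:best}
\eta_{\infty,\sB}:=\inf_{R\in\sR}\ \sup_{x\in\sB}\|F(x)-R(x)\|_{\rm F}^2,\qquad
\sR:=\{P/q:\ P\in\sP,\ 0\not\equiv q\in\bbP_d\}.
\end{equation}
Two settings are of particular interest.
\begin{itemize}
\item $\sB$ is a finite set of nodes, as it is in computations.
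\item $\sB=\sD$ is a closed Jordan domain with boundary $\sL$, and $F$ lies in the space $\fC_A(\sD)$ of continuous functions that are analytic in the interior.
\end{itemize}

Zhang and Zhang \cite[Theorem 2.1]{zhzh}, extending Walsh \cite{wals}, proved that the infimum in \eqref{eq:best} is attained if $\sB$ has no isolated points. Their theorem does not require $\sB$ to be closed, but it excludes every finite set. For finite sets, the closest result we know is that of Qi, Micha{\l}ek and Lim \cite{qiml}: best approximations from the image of a complex algebraic map exist outside a set of real codimension at least one. They work in finite dimensions with a Euclidean norm, which the norm in \eqref{eq:best} is not. Minimax approximants can be nonunique, even for scalar functions on an interval or a disk \cite{gutr,sava}. Generic uniqueness for closed semialgebraic sets, under assumptions on the norm, is studied in \cite{frst}.

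Ruttan's sufficient condition for global optimality \cite{rutt} was extended to \eqref{eq:best} in \cite[Theorem 4.1]{zhzh}. It is necessary in some special cases \cite{zhan}, but not in general \cite{this}. The concluding section of \cite{zhzh} lists as open a full characterization of global optimality on compact sets, as well as uniqueness, boundary sampling, and convergence of discrete approximants.

{\bf Contributions}.
\begin{enumerate}
\item[1)] We remove the hypothesis on isolated points as far as this is possible. On every compact set the functions without a minimax approximant are nowhere dense, and we determine when there are none. On a finite set they have real codimension at least two, with equality if $d\ge1$ and the set is large (Theorem \ref{thm:exist}).
\item[2)] If $g=1$, or if all $n_i$ are equal and at least $d-1$, the minimax approximant is generically unique, both in $\fC(\sB)$ and in $\fC_A(\sD)$ (Theorem \ref{thm:unique}). This can fail for unequal degrees.
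\item[3)] For an open dense set of $F\in\fC_A(\sD)$, the problem on $\sD$ is the limit of discrete problems on boundary samples and one fixed finite set of interior nodes (Theorem \ref{thm:sample}). Unlike \cite[Theorem 4.2]{zhzh}, this does not assume Ruttan's condition.
\item[4)] With weights that depend on the denominator, Ruttan's condition certifies every level below $\eta_{\infty,\sB}$. This characterizes the global minimax approximants for all $F$, all $\sB$ and all degrees (Theorem \ref{thm:ruttan}).
\end{enumerate}

Section \ref{sec:exist} treats existence, Section \ref{sec:unique} uniqueness and discretization, and Section \ref{sec:ruttan} global optimality. Section \ref{sec:conclude} records what remains open.

{\bf Notation}. We write $\langle A,B\rangle={\rm tr}(A^{\rm H}B)$ and $\|A\|=\|A\|_{\rm F}$. For compact $Y$ put
\[
\|F\|_Y=\sup_{x\in Y}\|F(x)\|,\qquad e_Y(F)=\inf_{R\in\sR}\|F-R\|_Y,\qquad e_\emptyset=0 .
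\]
Thus $\eta_{\infty,\sB}=e_\sB(F)^2$, and $e_Y$ is $1$-Lipschitz and positively homogeneous. A \emph{pair} is an element $c=(P,q)$ of $\bbV:=\sP\times\bbP_d$, and $R_c:=P/q$. The pair is \emph{admissible} on $Y$ if $q$ has no zero on $Y$. After cancellation of common factors, every $R\in\sR$ that is finite on $Y$ comes from an admissible pair. The derivative of $c\mapsto R_c$ in the direction $u=(G,h)$ is
\[
D_cu=(Gq-Ph)/q^2 .
\]
For a set $\Omega$ of pairs admissible on $Y$, put $\delta_{\Omega,Y}(F)=\inf_{c\in\Omega}\|F-R_c\|_Y$. A pair attaining this infimum is \emph{optimal}. Compact sets converge in the Hausdorff metric.

Dimensions are real unless stated otherwise. We use the following facts about semialgebraic sets \cite{bcr}. Sets defined from them by first-order formulas are semialgebraic. The domain of a semialgebraic map splits into finitely many semialgebraic $C^1$ manifolds on which the map is $C^1$. If all nonempty fibers have dimension at most (at least) $j$, then the dimension of the domain is at most (at least) that of the image plus $j$. A semialgebraic set covered by countably many semialgebraic sets of dimension at most $j$ has dimension at most $j$.

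\section{The existence}\label{sec:exist}
Let $\cN(\sB)$ be the set of $F\in\fC(\sB)$ for which the infimum in \eqref{eq:best} is not attained.

\begin{theorem}\label{thm:exist}
Let $\sB\subset\bbC$ be compact, and let the matrix size and the degrees be arbitrary.
\begin{itemize}
\item[(i)] $\cN(\sB)$ is empty if and only if $d=0$, or $\sB$ has no isolated points, or $|\sB|\le\min_in_i+1$.
\item[(ii)] $\cN(\sB)$ is nowhere dense in $\fC(\sB)$.
\item[(iii)] If $|\sB|=m<\infty$, then $\cN(\sB)$ is semialgebraic and $\dim\cN(\sB)\le2gm-2$.
\item[(iv)] If $d\ge1$, equality holds in {\rm(iii)} for every set of $m\ge m_0$ nodes, where $m_0$ depends only on $g$ and the degrees.
\end{itemize}
\end{theorem}

A minimizing sequence degenerates when poles and zeros merge at isolated points. We first describe such limits. We then show by a dimension count that they can be improved, or replaced by true approximants, outside a set of codimension two. Finally we transfer this to infinite sets.

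\subsection{Weak pairs and degenerate limits}
Following a classical convention of Goldstein (see \cite{dunh77}), we call $(P,q)$ a \emph{weak $\epsilon$-pair} for $F$ on $Y$ if $q$ does not vanish identically on $Y$ and
\[
\|F(x)q(x)-P(x)\|\le\epsilon|q(x)|,\qquad x\in Y .
\]
It is \emph{normalized} if $\|q\|_Y=1$. A sequence of pairs bounded on $Y$ has a subsequence converging uniformly on $Y$ to a pair. Hence a weak $e_Y(F)$-pair always exists. If $Y$ is infinite, $Y_j\to Y$, and pairs $c_j$ are uniformly bounded on $Y_j$, then Lagrange interpolation shows that their coefficients are bounded.

We call $F$ \emph{regular} on $Y$ if every weak $e_Y(F)$-pair is admissible on $Y$. A regular function has a minimax approximant. If $F_j\to F$, every limit point of normalized weak $e_Y(F_j)$-pairs for $F_j$ is a weak $e_Y(F)$-pair for $F$. Therefore the regular functions form an open set.

Fix $z_*\notin\sB$. Let $Z$ be either $\{z_*\}$ or a nonempty set of at most $d$ isolated points of $\sB$, such that $K:=\sB\setminus Z$ is nonempty. Then $K$ is compact. We abbreviate $e_{Z\cap\sB}$ to $e_Z$, and let $\bbV_Z$ be the space of pairs $(P,q)$ with $P=0$ and $q=0$ on $Z$. Fix a countable family of closed balls in $\bbV_Z$ whose interiors form a base. If $C$ is one of these balls and all its pairs are admissible on $K$, we call $(Z,C)$ a \emph{cell}. There are countably many cells.

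\begin{lemma}\label{lem:weak}
{\rm(i)} Let $(Z,C)$ be a cell, let $c=(P,q)\in C$, and let $u=(G,h)$ be admissible on $Z\cap\sB$. For small $\tau\ne0$, the pair $c+\tau u$ is admissible on $\sB$, and
\begin{equation}\label{eq:pencil}
R_{c+\tau u}=R_u\ \text{ on }Z\cap\sB,\qquad
R_{c+\tau u}=R_c+\frac{\tau q}{q+\tau h}\,D_cu\ \text{ on }K .
\end{equation}
In particular, $e_\sB(F)\le\max\{\delta_{C,K}(F),e_Z(F)\}$.

{\rm(ii)} If $F$ has a weak $\epsilon$-pair on $\sB$ that is not admissible, then $\delta_{C,K}(F)\le\epsilon$ for some cell. If $\sB$ is finite, one can take $Z\subset\sB$.
\end{lemma}
\begin{proof}
The identities in (i) are direct computations, and the inequality follows by letting $\tau\to0$. For (ii), note that $P$ vanishes at every zero $z\in\sB$ of $q$. If $z$ is not isolated, division of $P$ and $q$ by $x-z$ gives another weak $\epsilon$-pair, by continuity. Repeat this until all zeros of $q$ in $\sB$ are isolated. If some remain, let $Z$ be the set of them. Otherwise at least one division was made, so we may multiply the pair by $x-z_*$ and take $Z=\{z_*\}$.
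\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}(i)]
If $d=0$, every $F$ is regular. If $\sB$ has no isolated points, existence is \cite[Theorem 2.1]{zhzh}; it also follows from Lemma \ref{lem:weak}(ii). If $|\sB|\le\min_in_i+1$, polynomials interpolate $F$.

In the remaining case, take an isolated point $z$ and an index $i$ with $n_i$ minimal. Let $f_i$ be the indicator function of $\{z\}$, and let the other entries of $F$ vanish. Since $\tau/(x-z+\tau)\to f_i$ uniformly on $\sB$ as $\tau\to0$, we have $e_\sB(F)=0$. A numerator $p_i$ attaining this value would have $n_i+1$ zeros without vanishing at $z$, which is impossible.
\end{proof}

\subsection{A dimension count}
In this subsection $X$ is a nonempty finite set, and $f$ ranges over $\fC(X)\cong\mathbb R^{2g|X|}$. Let $M\subset\bbV$ be a semialgebraic complex submanifold, and let $C\subset M$ be a nonempty compact semialgebraic set of pairs admissible on $X$. Optimal pairs need not be unique. We let $c(f)$ be the first optimal pair in $C$ in the lexicographic order of the real coordinates.

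Suppose $\delta_{C,X}(f)>0$, and put $c=c(f)$ and $E=f-R_c$. For a probability vector $\omega$ supported on the extreme set $\mathcal E=\{x\in X:\|E(x)\|=\|E\|_X\}$, define the complex-linear functional
\begin{equation}\label{eq:ell}
\ell_\omega(u)=\sum_{x\in\mathcal E}\omega_x\langle E(x),D_cu(x)\rangle,\qquad u\in\bbV .
\end{equation}
Let $\Lambda(f)$ be the polytope, possibly empty, of those $\omega$ for which $\ell_\omega$ vanishes on the tangent space $T_cM$. These are the weights in the Kolmogorov dual criterion relative to $M$. Among the $f$ with $\delta_{C,X}(f)>0$ we single out three semialgebraic sets. For $j=1,2$, let $\cA_j$ be the set where $\dim\Lambda(f)\ge j$. Let $\cA_*$ be the set where some $\omega$, with support $S$, satisfies
\begin{equation}\label{eq:Astar}
\ell_\omega=0\ \text{ on }\bbV\qquad\text{and}\qquad D_c(T_cM)|_S\ne D_c(\bbV)|_S .
\end{equation}

\begin{lemma}\label{lem:count}
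The set $\cA_j$ has codimension at least $j$, and $\cA_*$ has codimension at least $2$.
\end{lemma}
\begin{proof}
Put $j=2$ in the case of $\cA_*$. Cover the set in question by finitely many pieces according to a subset $S\subset X$. For $\cA_*$ this is the support in \eqref{eq:Astar}. For $\cA_j$ it is the common support of the relative interior points of $\Lambda(f)$. Fix $S$, the value $\epsilon=\delta_{C,X}(f)$, and the data $f|_{X\setminus S}$. Let $L$ be the resulting slice and put $N=g|S|$. We have fixed $1+2g|X\setminus S|$ real parameters, so it suffices to show that $\dim L\le2N-j-1$.

For $f\in L$ put $y=\rho(f):=R_{c(f)}|_S$. The set
\[
\{c\in C:\ R_c|_S=y,\ \ \|f(x)-R_c(x)\|\le\epsilon\ \text{ for }x\in X\setminus S\}
\]
contains $c(f)$ and consists of optimal pairs, so $c(f)$ is its first element. On $L$ this set depends only on $y$. Hence $c(f)=\sigma(y)$ for a semialgebraic map $\sigma:\rho(L)\to M$ with $R_{\sigma(y)}|_S=y$. Split $\rho(L)$ into finitely many manifolds $\Sigma$ on which $\sigma$ is $C^1$. Differentiating the last identity gives
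\[
T_y\Sigma\subset\cT_y:=D_{\sigma(y)}(T_{\sigma(y)}M)|_S .
\]
Thus the orthogonal complement $\cT_y^\perp$ in $\fC(S)\cong\bbC^N$ has dimension at most $2N-\dim\Sigma$.

Now fix $y\in\Sigma$ and let $f\in\rho^{-1}(y)$. Each vector $\xi=(\alpha\omega_xE(x))_{x\in S}$, where $\alpha>0$ and $\omega\in\Lambda(f)$ has support $S$, lies in $\cT_y^\perp$. It determines $f$, because $f(x)=y(x)+\epsilon\xi_x/\|\xi_x\|$ on $S$. For $\cA_j$, each $f$ arises from a set of such $\xi$ of dimension at least $j+1$. For $\cA_*$, each $f$ arises from a ray of $\xi$ orthogonal to $D_{\sigma(y)}(\bbV)|_S$. These rays lie in a proper \emph{complex} subspace of $\cT_y^\perp$, which has codimension at least two. In both cases
\[
\dim\rho^{-1}(y)\le2N-\dim\Sigma-j-1 .
\]
Adding $\dim\Sigma$ gives the required bound.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $(Z,C)$ be a cell, $X\subset K$, $M=\bbV_Z$, and $\delta_{C,X}(f)>0$.
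\begin{itemize}
\item[(i)] Suppose $u\in\bbV$ satisfies $\ell_\omega(u)\ne0$ for all $\omega\in\Lambda(f)$. Then there is $u'=\alpha u+u_0$, with $\alpha\ne0$ and $u_0\in\bbV_Z$, such that $\|f-R_{c(f)+\tau u'}\|_X<\delta_{C,X}(f)$ for all small $\tau>0$.
\item[(ii)] If $f\notin\cA_2\cup\cA_*$, then such $u$ are dense in $\bbV$.
\end{itemize}
\end{lemma}
If $u$ is admissible on $Z\cap\sB$, then so is $u'$, and $R_{u'}=R_u$ there.
\begin{proof}
Write $c=c(f)$. For (i), the numbers $\ell_\omega(u)$ form a compact convex set that misses $0$. Choose $\alpha\ne0$ with $\re\ell_\omega(\alpha u)>0$ for all $\omega\in\Lambda(f)$. It suffices to show that the affine space
\[
\big\{\big(\re\langle E(x),D_c(\alpha u+u_0)(x)\rangle\big)_{x\in\mathcal E}:\ u_0\in\bbV_Z\big\}
\]
meets the open positive orthant, since then every extreme error decreases to first order. If it does not, separation gives a probability vector $\omega$ with $\re\ell_\omega(\alpha u+u_0)\le0$ for all $u_0\in\bbV_Z$. This forces $\omega\in\Lambda(f)$ and $\re\ell_\omega(\alpha u)\le0$, a contradiction.

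For (ii), we first show that no $\ell_\omega$ vanishes on all of $\bbV$. Suppose one does, and let $S$ be the support of $\omega$. As $f\notin\cA_*$, we have $D_c(\bbV_Z)|_S=D_c(\bbV)|_S=:\cT$. For $z\in Z$, division by $x-z$ maps $\bbV_Z$ into $\bbV$. So $\cT$ is invariant under multiplication by $1/(x-z)$. This function is injective on $S$, so $\cT$ is invariant under multiplication by every scalar function on $S$. Also $\cT$ contains $A/q$ for every constant matrix $A$. Hence $\cT=\fC(S)$, which contradicts $\ell_\omega=0$.

If $\Lambda(f)$ is empty there is nothing more to prove. Otherwise it is a segment or a point; let $\ell_0,\ell_1$ be the functionals of its ends. If density fails, then $\ell_1/\ell_0$ is real and nonpositive on a nonempty open set. Being holomorphic, it equals a constant $-\kappa\le0$ on a smaller open set. Then $(\ell_1+\kappa\ell_0)/(1+\kappa)$ vanishes on $\bbV$, which we have just excluded.
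\end{proof}

To reach codimension two we must also handle ties between the errors on $Z$ and on $K$. The next lemma does this, and it will be used again for uniqueness. Let $X'\supset X$ be a compact semialgebraic subset of $\bbC$. Let $\Omega$ be the open set of all pairs admissible on $X'$, and put $\delta=\delta_{\Omega,X}$. For $X'=X$ we have $\delta=e_X$.

\begin{lemma}\label{lem:avoid}
Let $\epsilon>0$.
\begin{itemize}
\item[(i)] Suppose $\delta(f)=\epsilon$ and $\delta$ is differentiable at $f$, with gradient $\xi\in\fC(X)$. Let $c$ be any optimal pair and $E=f-R_c$. Then $\xi_x=\omega_xE(x)/\epsilon$ for a probability vector $\omega$ on the extreme set of $E$, and the functional \eqref{eq:ell} vanishes on $\bbV$.
\item[(ii)] Let $\Delta\not\equiv0$ be a complex polynomial on $\bbV$. Let $\cM_\epsilon(\Delta)$ be the set of $f$ with $\delta(f)=\epsilon$ for which optimal pairs exist and are all zeros of $\Delta$. Then $\dim\cM_\epsilon(\Delta)\le2g|X|-2$.
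\end{itemize}
\end{lemma}
\begin{proof}
For (i), we have $\delta\le\|\cdot-R_c\|_X$ with equality at $f$. So $\xi$ is a subgradient of $\|\cdot\|_X$ at $E$, and these subgradients have the stated form. Moreover $\delta(E+R_{c'})\le\epsilon$ for all $c'\in\Omega$, with equality at $c'=c$. Differentiation gives $\ell_\omega=0$.

For (ii) we use induction on $\deg\Delta$. The set is empty if $\Delta$ is constant. Otherwise let $\Delta'\not\equiv0$ be a partial derivative of $\Delta$, and let $M=\{\Delta=0,\ \Delta'\ne0\}$. Call $f$ \emph{smooth} if, in a neighborhood of $f$, the function $\delta$ is $C^1$ and the support $S\subset X$ of its gradient is constant. Since $\delta$ is semialgebraic and positively homogeneous, the other points form a cone of codimension at least one. This cone meets $\{\delta=\epsilon\}$ in dimension at most $2g|X|-2$. Near a smooth point, $\{\delta=\epsilon\}$ is a hypersurface by Euler's identity. So if the claim fails, $\cM_\epsilon(\Delta)\setminus\cM_\epsilon(\Delta')$ contains a nonempty relatively open piece $U$ of this hypersurface, consisting of smooth points.

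Every $f\in U$ has an optimal pair in $M$. We claim that any such pair $c$ satisfies \eqref{eq:Astar}, with the $\omega$ from (i). If not, there is $u\notin T_cM$ with $D_cu=0$ on $S$. Then $R_{c+\tau u}=R_c$ on $S$, and $\Delta(c+\tau u)\ne0$ for small $\tau\ne0$. Define $\tilde f=f$ on $S$ and $\tilde f=f-\theta E$ off $S$, with $\theta>0$ small. Near $f$, the function $\delta$ does not depend on the data off $S$, so $\tilde f\in U$. The error $\|\tilde f-R_c\|$ is below $\epsilon$ off $S$. Hence $c+\tau u$ is optimal for $\tilde f$ when $\tau$ is small, contradicting $\tilde f\in\cM_\epsilon(\Delta)$.

Now cover $M\cap\Omega$ by countably many compact semialgebraic subsets $C$. By the claim, the corresponding sets $\cA_*$ cover $U$. Since $\dim U=2g|X|-1$, this contradicts Lemma \ref{lem:count}.
\end{proof}

\subsection{Finite sets}
\begin{proof}[Proof of Theorem \ref{thm:exist}(iii)]
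The set $\cN(\sB)$ is defined by a first-order formula, so it is semialgebraic. We use induction on $m$; for $m=1$ it is empty. By Chevalley's theorem, the set of value vectors $R_c|_\sB$ of admissible pairs is constructible. Hence the points of its closure that do not belong to it lie in a proper complex subvariety of $\bbC^{gm}$. This covers the $F\in\cN(\sB)$ with $e_\sB(F)=0$.

Let $F\in\cN(\sB)$ with $e:=e_\sB(F)>0$. Since $F$ is not regular, there is a cell with $Z\subset\sB$ and $\delta_{C,K}(F)\le e$. It suffices to treat one cell. Put $X=K$ and $f=F|_K$. By the induction hypothesis and Lemma \ref{lem:count}, we may assume that
\[
F|_Z\notin\cN(Z),\qquad f\notin\cA_2\cup\cA_* .
\]
If $\delta_{C,K}(f)<e$, then \eqref{eq:pencil}, with $u$ optimal on $Z$, gives a minimax approximant. So $\delta_{C,K}(f)=e$. If $e_Z(F)<e$, the admissible pairs $u$ with $\|F-R_u\|_Z<e$ form a nonempty open set. Lemma \ref{lem:descent} and \eqref{eq:pencil} then give an error below $e$ on $\sB$, which is impossible. Hence
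\[
e_Z(F)=\delta_{C,K}(f)>0 .
\]
For fixed $f$, this confines $F|_Z$ to a set of codimension at least one, by homogeneity. We may therefore also assume $f\notin\cA_1$, so that $\Lambda(f)$ has at most one element.

No optimal pair $u$ on $Z$ can satisfy the hypothesis of Lemma \ref{lem:descent}(i), since $c(f)+\tau u'$ would attain $e$. So $\Lambda(f)=\{\omega\}$, and $\ell_\omega$ vanishes at all optimal pairs on $Z$. The functional $\ell_\omega$ depends only on $f$, and it is nonzero by Lemma \ref{lem:descent}(ii). Apply Lemma \ref{lem:avoid}(ii) on the set $Z$, with $\Delta=\ell_\omega$ and $\epsilon=\delta_{C,K}(f)$. For each $f$, it confines $F|_Z$ to a set of codimension at least two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}(iv)]
We may assume $n_1=\max_in_i$. Let $A$ be the matrix with first entry $1$ and all others $0$, and fix $z\in\sB$.
\begin{itemize}
\item If $n_1\ge1$, take a monic $q_0$ of degree $d-1$ with no zero on $\sB$. Put $Z=\{z\}$, $q^*=(x-z)q_0$ and $R^*=A/q_0$.
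\item If $n_1=0$, take a set $Z\ni z$ of $d$ nodes. Put $q^*=\prod_{z'\in Z}(x-z')$ and $R^*=0$.
\end{itemize}
Let $c^*=(q^*R^*,q^*)\in\bbV_Z$. Define $F^*=R^*$ on $K$ and $F^*=R^*+A$ on $Z$. Let $\sR_0$ consist of the $R_c$ with $c\in\bbV_Z$ near $c^*$. In the second case $\sR_0=\{0\}$. In the first case, its parametrization by pairs with monic denominator is an immersion, because $Gq_0=Ah$ with $\deg h<d-1$ forces $h=0$ and $G=0$. So $\sR_0$ is a complex manifold, of complex dimension $r$ say, with tangent space $\cT_0=D_{c^*}(\bbV_Z)$ at $R^*$. Put
\[
\cW=\cT_0\oplus\bbC\,A/q^* .
\]
The sum is direct because the elements of $\cT_0$ have no pole at $z$. A nonzero $v\in\cW$ has at most $n_1+d$ zeros in $K$.

For large $m$ we can therefore choose, one at a time, distinct nodes $x_l\in K$ and matrices $E_l$ of norm one, $1\le l\le2r+2$, such that the real functionals $v\mapsto\re\langle E_l,v(x_l)\rangle$ are independent on $\cW$. Choose a further node $x_0\in K$ at which no element of the dual basis vanishes. Choose $E_0$ of norm one so that its functional is nonzero on each of these elements. After changing the signs of some $E_l$, the $2r+3$ functionals satisfy a linear relation with positive coefficients. Hence there is $\kappa>0$ with
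\begin{equation}\label{eq:sharp}
\min_l\re\langle E_l,v(x_l)\rangle\le-\kappa\|v\|_K,\qquad v\in\cW .
\end{equation}
Let $E^*$ equal $E_l$ at $x_l$ and $0$ elsewhere on $K$. Consider all $F$ with
\[
F|_K=R_0+\epsilon E,\qquad\|F-F^*\|_Z<\epsilon,
\]
where $R_0\in\sR_0$, $\epsilon>0$, $\|E(x_l)\|=1$ for all $l$, and $(R_0,\epsilon,E)$ lies in a small neighborhood of $(R^*,0,E^*)$. If $R-R_0=v+o(\|v\|_K)$ on $K$ as the neighborhood shrinks, with $0\ne v\in\cW$, then \eqref{eq:sharp} gives $\re\langle E(x_l),(R-R_0)(x_l)\rangle<0$ for some $l$. Consequently
\begin{equation}\label{eq:worse}
\|F-R\|_K>\epsilon .
\end{equation}
This applies to every $R\ne R_0$ in $\sR_0$ near $R^*$. So $F$ determines $R_0$, $\epsilon$ and $E$, and the family has dimension
\[
2r+1+\big(2g|K|-2r-3\big)+2g|Z|=2gm-2 .
\]

Since $F^*$ is constant on $Z$, Lemma \ref{lem:weak}(i) gives $e_\sB(F)\le\epsilon$. It remains to show that no $R$ has $\|F-R\|_\sB\le\epsilon$ if the neighborhood is small enough. Suppose that admissible pairs $(P,q)$ with this property exist along a sequence $(R_0,\epsilon,E)\to(R^*,0,E^*)$. Then $R=P/q\to F^*$ on $\sB$. A limit $(P_\infty,q_\infty)$ of the normalized pairs satisfies $P_\infty=F^*q_\infty$ on $\sB$. As $m$ is large, $P_\infty=R^*q_\infty$ identically, and hence $q_\infty=0$ on $Z$. So the limit is a multiple of $c^*$, and after rescaling $(P,q)\to c^*$.

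Let $\zeta\to z$ be a zero of $q$, and put $B=P(\zeta)$. Cancelling $x-\zeta$ shows that $R':=(P-B)/q$ lies in $\sR_0$ and tends to $R^*$ on $\sB$. Also
\[
B=q(z)\big(R(z)-R'(z)\big)=q(z)\big(A+o(1)\big),\qquad q(z)\ne0 .
\]
Thus $R-R_0=(R'-R_0)+B/q=v+o(\|v\|_K)$ on $K$, with $0\ne v\in\cW$. Now \eqref{eq:worse} gives a contradiction.
\end{proof}

\subsection{Infinite compact sets}\label{subsec:infinite}
Let $\sB$ be infinite. We treat two Banach spaces at once. Either $\fA=\fC(\sB)$ and $\Gamma=\sB$, or $\sB=\sD$, $\fA=\fC_A(\sD)$ and $\Gamma=\sL$. In both cases $\|F\|_\sB=\|F\|_\Gamma$ for $F\in\fA$. Discrete data are extended by a standard peak function construction.

\begin{lemma}\label{lem:extend}
Let $X=\{x_1,\dots,x_m\}\subset\Gamma$, $f\in\fC(X)$, $F,R\in\fA$ and $0<\theta<\epsilon$. Suppose
\[
\|F-R\|_\sB\le\epsilon+\theta,\qquad\|f-R\|_X\le\epsilon,\qquad\|f-F\|_X\le\theta .
\]
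Then there is $\tilde F\in\fA$ with $\tilde F|_X=f$, $\|\tilde F-R\|_\sB\le\epsilon$ and $\|\tilde F-F\|_\sB\le6\theta$.
\end{lemma}
\begin{proof}
Put $E=\frac{\epsilon-\theta}{\epsilon+\theta}(F-R)$ and $v_j=f(x_j)-R(x_j)$. Then $\|E\|_\sB\le\epsilon-\theta$, $\|E-(F-R)\|_\sB\le2\theta$ and $\|v_j-E(x_j)\|\le3\theta$. Choose $\alpha\in(0,\frac12]$ with $\epsilon\cos\frac{\alpha\pi}2\ge\epsilon-\frac\theta2$, and let $\kappa>0$. For $\fC(\sB)$ put $\varphi_j=\kappa/|x-x_j|$. For $\fC_A(\sD)$ we may assume, by Carath\'eodory's theorem on conformal maps, that $\sD$ is the closed unit disk, and we put $\varphi_j=\kappa\big(\frac{x_j+x}{x_j-x}\big)^\alpha$. In both cases $|\arg\varphi_j|\le\alpha\pi/2$. The function
\[
\tilde E=\frac{E+\sum_j\varphi_jv_j}{1+\sum_j\varphi_j}
\]
has a denominator of modulus at least $\max\{1,|\varphi_1|,\dots,|\varphi_m|\}$. It extends to an element of $\fA$ with $\tilde E(x_j)=v_j$.

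Take disjoint neighborhoods $U_j$ of the $x_j$ on which $\|v_j-E\|\le\frac72\theta$. As $\kappa\to0$, we have $\varphi_j\to0$ uniformly off $U_j$. Hence $\|\tilde E-E\|_\sB\le4\theta$ for small $\kappa$. At a given point, choose $j$ so that the point lies in no $U_l$ with $l\ne j$. There the numerator has norm at most $\epsilon-\theta+\epsilon|\varphi_j|+o(1)$, and the denominator has modulus at least $|\varphi_j|+\cos\frac{\alpha\pi}2-o(1)$, uniformly in the point. So $\|\tilde E\|_\sB\le\epsilon$ for small $\kappa$, and we take $\tilde F=R+\tilde E$.
\end{proof}

\begin{lemma}\label{lem:nowhere}
For every cell $(Z,C)$, the closed set $\{F\in\fA:e_\sB(F)=\delta_{C,K}(F)\}$ is nowhere dense.
\end{lemma}
\begin{proof}
Suppose it contains an open ball. The set $\{R_c|_K:c\in C\}$ is compact and $\fA|_K$ is infinite-dimensional, so the ball contains an $F$ with $\delta_0:=\delta_{C,K}(F)>0$. Multiplying its values on $Z\cap\sB$ by a factor slightly below one, we may assume $e_Z(F)<\delta_0$.

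Let $\theta>0$ be small. By equicontinuity there is a finite $X\subset\Gamma\setminus Z$ with
\[
\|F-R_c\|_K\le\|F-R_c\|_X+\theta,\qquad c\in C .
\]
By Lemma \ref{lem:count}, choose $f\notin\cA_2\cup\cA_*$ with $\|f-F\|_X\le\theta$. Then $\delta_1:=\delta_{C,X}(f)\ge\delta_0-2\theta>e_Z(F)$. Lemma \ref{lem:descent} and \eqref{eq:pencil} give an $R\in\sR$ without poles on $\sB$, and a number $\epsilon\in(\delta_1-\theta,\delta_1)$, such that
\[
\|f-R\|_X\le\epsilon,\qquad\|F-R\|\le\epsilon\ \text{ on }Z\cap\sB,\qquad\|R-R_{c(f)}\|_K\le\theta .
\]
It follows that $\|F-R\|_\sB\le\delta_1+3\theta\le\epsilon+4\theta$. Lemma \ref{lem:extend} gives an $\tilde F$ within $24\theta$ of $F$, equal to $f$ on $X$, with
\[
e_\sB(\tilde F)\le\epsilon<\delta_1\le\delta_{C,K}(\tilde F).
\]
For small $\theta$ this function lies in the ball, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}(ii)]
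For finite $\sB$ this follows from (iii). For infinite $\sB$, consider two conditions on $F\in\fA$:
\begin{itemize}
\item[(a)] $F$ is regular on $\sB$;
\item[(b)] for some cell with $Z\subset\sB$, we have $\delta_{C,K}(F)<e_Z(F)$ and $F|_Z\notin\overline{\cN(Z)}$.
\end{itemize}
Both conditions are open. Each implies existence; in case (b), use \eqref{eq:pencil} with $u$ optimal on $Z$. By Baire's theorem, Lemma \ref{lem:nowhere} and (iii), there is a dense set of $F$ such that $e_\sB(F)\ne\delta_{C,K}(F)$ for all cells, and $F|_Z\notin\overline{\cN(Z)}$ for all cells with $Z\subset\sB$. If such an $F$ is not regular, Lemma \ref{lem:weak} gives a cell with
\[
\delta_{C,K}(F)<e_\sB(F)\le\max\{\delta_{C,K}(F),e_Z(F)\}.
\]
Then (b) holds. So the open set defined by (a) or (b) is dense.
\end{proof}

Condition (b) cannot occur if $\sB$ has no isolated points. Nor can it occur if
\begin{equation}\label{eq:degrees}
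n_1=\dots=n_g=n,\qquad\text{and either }g=1\text{ or }n\ge d-1 .
\end{equation}
Indeed, in that case $e_Z=0$ whenever $|Z|\le d$. For $n\ge d-1$ we interpolate by polynomials, and for $g=1$ we interpolate nearby nonzero data by $1/h$. This proves the following.

\begin{corollary}\label{cor:regular}
If $\sB$ is infinite, and either has no isolated points or \eqref{eq:degrees} holds, then the regular functions are open and dense in $\fA$.
\end{corollary}

\section{Uniqueness, and continuum versus discrete approximations}\label{sec:unique}
\subsection{Generic uniqueness}
\begin{theorem}\label{thm:unique}
Assume \eqref{eq:degrees}.
\begin{itemize}
\item[(i)] If $\sB$ is finite and $|\sB|\ge n+d+2$, then every $F$ outside a semialgebraic set of codimension at least one has exactly one minimax approximant.
\item[(ii)] If $\sB$ is infinite, the functions with exactly one minimax approximant contain a dense $G_\delta$ subset of $\fC(\sB)$. The same holds in $\fC_A(\sD)$.
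\end{itemize}
\end{theorem}

As in \cite{frst,qiml}, we use differentiability of the error function. In the maximum norm this only shows that all minimax approximants agree at some of the nodes. Lemma \ref{lem:avoid}(ii) supplies the rest.

\begin{lemma}\label{lem:unique}
Assume \eqref{eq:degrees}, and let $X\subset X'$, $\Omega$ and $\delta$ be as in Lemma \ref{lem:avoid}. Outside a semialgebraic set of codimension at least one, every $f$ with $\delta(f)>0$ has at most one optimal pair, up to scaling.
\end{lemma}
\begin{proof}
Let $\emptyset\ne S\subset X$. We first find a pair $c$, admissible on $S$, for which the map $u\mapsto D_cu|_S$ has complex rank
\[
r_S:=\min\{g|S|,\ g(n+1)+d\}.
\]
If $g=1$, take $c=(1,q)$ with $\deg q=d$; then $q^2D_c(\bbV)=\bbP_{n+d}$. If $n\ge d-1$, take distinct $\zeta_l\notin S$, and put $q=\prod_{l=1}^d(x-\zeta_l)$ and $R_c=\sum_lA_l/(x-\zeta_l)$. Since $qD_c(G,h)=G-R_ch$,
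\[
qD_c(\bbV)=\sP+{\rm span}\{A_l/(x-\zeta_l):1\le l\le d\}.
\]
The functions $A/(x-\zeta)$, with $\zeta$ outside any finite set containing $S$, span $\fC(S)$, because Cauchy matrices are invertible. So each $(A_l,\zeta_l)$ can be chosen to raise the rank until it is full.

For each $S$, take a minor of order $r_S$ of the map $(G,h)\mapsto(Gq-Ph)|_S$ that is a nonzero polynomial in $c$. Let $\Delta$ be the product of these minors. Discard the points where $\delta$ is not differentiable, and the set $\bigcup_{\epsilon>0}\cM_\epsilon(\Delta)$. Both have codimension at least one.

Suppose a remaining $f$ has $\delta(f)>0$ and has an optimal pair. Then it has one, say $c$, with $\Delta(c)\ne0$. Let $S$ be the support of the gradient $\xi$ of $\delta$ at $f$. By Lemma \ref{lem:avoid}(i), the map $u\mapsto D_cu|_S$ is not onto. Its rank is therefore at least $g(n+1)+d=\dim_\bbC\bbV-1$, and its kernel is $\bbC c$. By the same lemma, every optimal pair $c'$ satisfies $R_{c'}(x)=f(x)-\delta(f)\xi_x/\|\xi_x\|=R_c(x)$ on $S$. Hence $D_cc'=0$ on $S$, and $c'\in\bbC c$.
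\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
In (i), the set $\{e_\sB=0\}$ has complex dimension at most $g(n+1)+d<g|\sB|$. So (i) follows from Theorem \ref{thm:exist}(iii) and Lemma \ref{lem:unique}.

For (ii), use the notation of Section \ref{subsec:infinite}. By the compactness of normalized weak pairs, the regular $F$ whose set of minimax approximants has diameter below $1/k$ form an open set. By Corollary \ref{cor:regular} and Baire's theorem, it suffices to approximate a regular $F$ by functions with a unique minimax approximant. We may assume $e:=e_\sB(F)>0$, since $\sR\cap\fA$ is a countable union of compact sets and so has no interior.

The normalized weak $e$-pairs for $F$ form a compact set. So they are all admissible on some finite union $X'$ of closed disks that contains $\sB$ in its interior. Let $\Omega$ be the set of pairs admissible on $X'$. Take finite sets $X_j\subset\Gamma$ with $X_j\to\Gamma$. Take data $f_j$ outside the exceptional sets of Lemma \ref{lem:unique}, with $\|f_j-F\|_{X_j}\to0$. Put $\epsilon_j=\delta_{\Omega,X_j}(f_j)$, so that $\limsup\epsilon_j\le e$.

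For large $j$, let $c_j$ be a limit of a minimizing sequence in $\Omega$ for $f_j$, scaled so that $\|q\|_\sB=1$. Pass to a subsequence with $c_j\to c$. By Hurwitz's theorem, the denominators of $c_j$ and $c$ have no zeros in the interior of $X'$. Hence $R_{c_j}\to R_c$ uniformly on $\sB$, and
\[
\|F-R_c\|_\sB=\|F-R_c\|_\Gamma=\lim\epsilon_j\le e .
\]
Thus $\epsilon_j\to e$ and $c\in\Omega$. For large $j$ it follows that $c_j\in\Omega$, so $c_j$ is the unique optimal pair for $f_j$ up to scaling.

Lemma \ref{lem:extend} gives $F_j\to F$ in $\fA$ with $F_j|_{X_j}=f_j$ and $\|F_j-R_{c_j}\|_\sB\le\epsilon_j$. For large $j$, the function $F_j$ is regular and, by compactness, all its weak $e_\sB(F_j)$-pairs lie in $\Omega$. Their error on $X_j$ is at most $\epsilon_j$, so they are multiples of $c_j$.
\end{proof}

\begin{example}
Some condition on the degrees is needed. Let $g=2$, $d=0$ and $(n_1,n_2)=(0,2)$, and let $\sB\ni\pm1$ be finite with at least four points. Put $F_0(\pm1)=(\pm1,0)$ and $F_0=0$ elsewhere. For every $F=(f_1,f_2)$ near $F_0$, we have $e_\sB(F)=\frac12|f_1(1)-f_1(-1)|$. This error is attained by $p_1=\frac12(f_1(1)+f_1(-1))$ together with any small quadratic $p_2$ that interpolates $f_2$ at $\pm1$. So uniqueness fails on an open set.
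\end{example}

\subsection{Discretization and boundary sampling}
Discretization is classically known to behave well under a nondegeneracy assumption, and to be able to fail without one; see \cite{dunh76,dunh77} for the real case. Corollary \ref{cor:regular} shows that the assumption needed here holds on an open dense set.

\begin{theorem}\label{thm:sample}
Under the hypotheses of Corollary \ref{cor:regular}, the following hold for all $F$ in an open dense subset of $\fA$.
\begin{itemize}
\item[(i)] Let compact sets $Y_j\subset\sB$ converge to $\sB$. Then minimax approximants on $Y_j$ exist for large $j$. Their uniform distance on $\sB$ from the set of minimax approximants on $\sB$ tends to zero.
\item[(ii)] If $\fA=\fC_A(\sD)$, there is a finite set $Y$ in the interior of $\sD$ such that $F$ has the same minimax approximants on $\sL\cup Y$ as on $\sD$. The conclusion of {\rm(i)} then holds for $Y_j=X_j\cup Y$, for any finite sets $X_j\subset\sL$ with $X_j\to\sL$.
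\end{itemize}
\end{theorem}
\begin{proof}
Let $F$ be regular. Since $e_{Y_j}(F)\le e_\sB(F)$, every limit point of normalized weak $e_{Y_j}(F)$-pairs on $Y_j$ is a weak $e_\sB(F)$-pair on $\sB$, and hence is admissible. So for large $j$ all these pairs are admissible on $\sB$, and (i) follows.

For (ii), apply this to sets $\sL\cup Y\to\sD$ with $Y$ finite. For some $Y$, all weak $e_{\sL\cup Y}(F)$-pairs on $\sL\cup Y$ are admissible on $\sD$. By the maximum principle, their errors on $\sD$ and on $\sL\cup Y$ agree. So the two problems have the same value and the same solutions, and $F$ is regular on $\sL\cup Y$. Now repeat the first paragraph on $\sL\cup Y$. The limit pairs are admissible on $\sD$, so the convergence is uniform on $\sD$.
\end{proof}

The set $Y$ cannot be omitted. The example in \cite[Section 4.2]{zhzh} has $e_\sL(F)<e_\sD(F)$, and this inequality persists in a neighborhood of $F$.

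\section{A necessary and sufficient condition of Ruttan type}\label{sec:ruttan}
\subsection{Weights that depend on the denominator}
In this section $\sB$, $F$ and the degrees are again arbitrary. Let $\ba$ and $\bb$ be the vectors of monomial coefficients of $P$ and $q$. For fixed $x$, the values $p_i(x)$ and $q(x)$ are linear forms in $(\ba,\bb)$. Let $\bbH_k$ be the space of homogeneous polynomials of degree $k$ in $\bb$. Let the vector $\pmb v$ list the monomials of
\[
\mathcal V_k=\bbH_{k+1}\oplus\bigoplus_la_l\bbH_k .
\]
Take $\lambda\ge0$, points $z_1,\dots,z_r\in\sB$ with $r\ge1$ and repetitions allowed, and nonzero $\sigma_1,\dots,\sigma_r\in\bbH_k$. There is a unique Hermitian matrix $\mathbf H$ with
\begin{equation}\label{eq:cert}
\sum_{j=1}^r|\sigma_j(\bb)|^2\Big(\|F(z_j)q(z_j)-P(z_j)\|^2-\lambda|q(z_j)|^2\Big)=\pmb v^{\rm H}\mathbf H\pmb v .
\end{equation}
If $\mathbf H\succeq0$, we call this a \emph{certificate of order $k$ and level $\lambda$}. Let $\eta_k$ be the supremum of the levels of all certificates of order $k$.

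For $k=0$ the weights are constants and $\mathbf H$ is Ruttan's matrix. The condition in \cite[Theorem 4.1]{zhzh} asks for such a certificate at the level $\|F-\hat R\|_\sB^2$, supported on extreme points. On a finite set, $\eta_0$ is the value of the dual problem underlying the {\sf m-d-Lawson} iteration \cite{zhzz}. In general $\mathbf H$ has size $\binom{k+d+1}{d}+\binom{k+d}{d}\sum_i(n_i+1)$, which is linear in the number of numerator coefficients.

\begin{theorem}\label{thm:ruttan}
For every compact $\sB$ and every $F\in\fC(\sB)$, whether or not a minimax approximant exists,
\[
\eta_0\le\eta_1\le\eta_2\le\cdots\qquad\text{and}\qquad\lim_{k\to\infty}\eta_k=\eta_{\infty,\sB}.
\]
Consequently, $\hat R\in\sR$ is a global minimax approximant if and only if every level $\lambda$ with $0\le\lambda<\|F-\hat R\|_\sB^2$ has a certificate. Moreover, $\eta_{\infty,\sB}-\eta_k=O(1/k)$ for each $F$ in an open dense subset of $\fC(\sB)$, and likewise of $\fC_A(\sD)$.
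\end{theorem}

Hermitian squares as multipliers go back to Quillen \cite{quil} and underlie the complex moment hierarchy \cite{jomo}. Rates $O(1/k)$ on spheres are familiar from de Finetti theorems \cite{dowe}. Here the multipliers involve only the denominator, there may be infinitely many constraints, and limiting denominators may vanish on $\sB$. We give a direct proof.

\subsection{Completeness of the certificates}
Put $\kappa=\max_{x\in\sB}\sum_{l=0}^d|x|^{2l}$.

\begin{lemma}\label{lem:round}
Let $Y\subset\sB$ be compact and nonempty, and let $\lambda>\eta_k$. There is a pair $(P_k,q_k)$ with
\begin{equation}\label{eq:round}
\|F(x)q_k(x)-P_k(x)\|^2\le\lambda\Big(|q_k(x)|^2+\frac{\kappa}{k+1}\Big),\qquad x\in Y,
\end{equation}
such that $\|q_k\|_Y$ lies between two positive constants depending only on $Y$ and $d$.
\end{lemma}
\begin{proof}
Consider the matrices of single terms of \eqref{eq:cert}, with $z\in Y$ and $\sigma$ of norm one. Their convex hull is compact, and it misses the positive semidefinite cone because $\lambda>\eta_k$. So some real linear functional is nonnegative on the cone and negative on the hull. Its value on the matrix of $|\chi|^2$ is a positive semidefinite Hermitian form in $\chi\in\mathcal V_k$. Write this form as $\|\Psi\chi\|^2$, with $\Psi$ a linear map into a Hilbert space. Then
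\begin{equation}\label{eq:sep}
\sum_{i=1}^g\big\|\Psi\big(\sigma\,(f_i(x)q(x)-p_i(x))\big)\big\|^2<\lambda\big\|\Psi\big(\sigma\,q(x)\big)\big\|^2,\qquad x\in Y,\quad0\ne\sigma\in\bbH_k,
\end{equation}
where $f_i$ are the entries of $F$.

Let $\mathcal Q\subset\bbH_1$ be the span of the forms $q(x)$, $x\in Y$, with the Euclidean norm of the coefficients. Choose $\beta\in\mathcal Q$ of norm one that maximizes $\|\Psi(\beta^{k+1})\|$. Taking $\sigma=q(x)^k$ in \eqref{eq:sep} shows that the maximum is positive. Scale $\Psi$ so that $w=\Psi(\beta^{k+1})$ has norm one. For $\gamma\in\mathcal Q$ orthogonal to $\beta$ and for $\tau\in\bbC$,
\[
\big\|\Psi\big((\beta+\tau\gamma)^{k+1}\big)\big\|^2\le\big(1+|\tau|^2\|\gamma\|^2\big)^{k+1}.
\]
The terms of first order in $\tau$ give $\Psi(\beta^k\gamma)\perp w$. Averaging over $\arg\tau$ and comparing the coefficients of $|\tau|^2$ gives
\[
\|\Psi(\beta^k\gamma)\|^2\le\|\gamma\|^2/(k+1).
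\]

The functional $\chi\mapsto\langle w,\Psi(\beta^k\chi)\rangle$ on linear forms in $(\ba,\bb)$ is evaluation at some pair $(P_k,q_k)$. For $x\in Y$, write the form $q(x)$ as $\alpha\beta+\gamma$ with $\gamma\perp\beta$. Then $q_k(x)=\alpha$ and $\|\gamma\|^2\le\kappa$, so
\[
\|\Psi(\beta^kq(x))\|^2\le|q_k(x)|^2+\kappa/(k+1).
\]
Taking $\sigma=\beta^k$ in \eqref{eq:sep} and projecting the vectors on the left onto $w$ proves \eqref{eq:round}. Finally, $\|q_k\|_Y=\max_{x\in Y}|\langle\beta,q(x)\rangle|$ is a fixed norm on $\mathcal Q$ evaluated at a Euclidean unit vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ruttan}]
The condition $\mathbf H\succeq0$ says that \eqref{eq:cert} is a sum of squared moduli of elements of $\mathcal V_k$. So a certificate remains one when $\lambda$ is lowered, and multiplication by $|b_0|^2$ gives $\eta_k\le\eta_{k+1}$. Suppose $\lambda>\eta_{\infty,\sB}$. Then all brackets in \eqref{eq:cert} are negative on a nonempty open set of pairs, and $\sigma_1$ does not vanish on all of this set. So $\mathbf H\not\succeq0$. This proves $\eta_k\le\eta_{\infty,\sB}$.

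Put $\epsilon=(\lim\eta_k)^{1/2}$. Apply Lemma \ref{lem:round} with $\lambda=\eta_k+1/k$ and pass to a subsequence. We obtain a weak $\epsilon$-pair on every nonempty compact $Y\subset\sB$. By Lemma \ref{lem:weak}, applied to $Y$, either $e_Y(F)\le\epsilon$, or $e_Y(F)\le e_Z(F)$ for a finite proper subset $Z$ of $Y$. Induction on $|Y|$ gives $e_Y(F)\le\epsilon$ for all finite $Y$. The same alternative then gives it for $Y=\sB$. This proves the limit formula, and the characterization follows.

For the rate we may assume $e_\sB(F)>0$. Suppose that $F$ is regular on some compact $Y\subset\sB$ with $e_Y(F)=e_\sB(F)$. All limit points of the pairs $(P_k,q_k)$ are then admissible on $Y$. So $|q_k|\ge\rho>0$ on $Y$ for large $k$, and \eqref{eq:round} yields
\[
\eta_{\infty,\sB}\le\Big(\eta_k+\frac1k\Big)\Big(1+\frac{\kappa}{\rho^2(k+1)}\Big).
\]
It remains to find such a $Y$ for an open dense set of $F$.

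If $\sB$ is finite, take a minimal $Y$ with $e_Y(F)=e_\sB(F)$. If $F$ is not regular on $Y$, Lemma \ref{lem:weak} gives a cell of $Y$ with $e_Z(F)<e_Y(F)=\delta_{C,K}(F)$. By Lemma \ref{lem:descent} and \eqref{eq:pencil}, this forces $F|_K\in\cA_2\cup\cA_*$. So the $F$ without a suitable $Y$ form a semialgebraic set of codimension at least two. If $\sB$ is infinite, use conditions (a) and (b) from the proof of Theorem \ref{thm:exist}(ii). Under (a), take $Y=\sB$. Under (b), we have $e_\sB(F)=e_Z(F)$, and the finite case applies to $F|_Z$.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}
Isolated points destroy existence in \eqref{eq:best} only for a nowhere dense set of functions. On large finite sets, with $d\ge1$, this set has real codimension exactly two. The dimension count behind this result also gives generic uniqueness and the convergence of discrete approximants. With weights that depend on the denominator, Ruttan's condition characterizes global optimality without any genericity assumption.

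Three questions are left open. First, Theorem \ref{thm:ruttan} certifies every level below $\eta_{\infty,\sB}$; we do not claim a certificate at that level itself, and it would be useful to know when one exists. Second, we have not classified the degrees outside \eqref{eq:degrees} for which uniqueness is generic. Third, our generic statements vary the function on a fixed set. They do not decide whether a fixed analytic function has a minimax approximant on almost every set of $m$ nodes.

\end{document}
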